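# Integer and Fractional Matchings: A Proof by One Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum-cardinality matching in a finite simple graph separates an odd cycle if none of its edges has exactly one end on the cycle. Balas proved that the graph has an integer maximum fractional matching if and only if no maximum matching separates an odd cycle. More precisely, he showed that the fractional matching number exceeds the matching number by σ/2, where σ is the largest number of disjoint odd cycles separated by one maximum matching. We give a short, self-contained proof of both statements. We take any basic maximum fractional matching, choose a maximum matching with as many edges as possible in its support, and make one exchange inside one component of that support. The same choice shows that (1) σ is the least number of odd cycles in a basic maximum fractional matching; (2) the odd cycles of any such fractional matching include those of another with exactly σ cycles; and (3) the surplus cycles can be removed two at a time along alternating paths.

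## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with vertex-edge incidence matrix $A$. For $x\in\mathbb R^E$, write $|x|=\sum_e x_e$. We compare the optimal values

$$\nu=\max\{|x| : Ax\le \mathbf 1,\ x\in\{0,1\}^E\},\qquad \nu_f=\max\{|x| : Ax\le \mathbf 1,\ x\ge 0\}.$$

Feasible solutions of the first problem are identified with *matchings*. Those of the second are called *f-matchings*, and its extreme points are called *basic*. A vertex is *exposed* by a matching if no edge of the matching meets it. The *support* of an f-matching $x$ is the subgraph formed by the edges with $x_e>0$ and their ends. Disjoint always means vertex-disjoint.

Balas [1] expressed $\nu_f-\nu$ in terms of odd cycles; see also the earlier, closely related work of Uhry [9]. Balas's proof starts from a maximum f-matching with the fewest odd cycles and rounds it to a matching. If this matching is not maximum, Berge's theorem [3] supplies an augmenting path. The path is rerouted to avoid the edges of the cycles, and two cases, depending on its ends, give a contradiction. Pulleyblank [8] treats the subject through the Gallai–Edmonds structure theorem. The case $\nu_f=\nu$ can also be approached through fractional vertex covers and the flowers of a maximum matching (Kleinberg and Tardos [6]; see [7, Theorem 1]).

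Our proof needs no augmenting-path theorem, search for flowers, duality or structure theorem. It leaves the basic maximum f-matching arbitrary and makes the extremal choice on the integer side. The whole formula for $\nu_f-\nu$ then follows from one exchange and a count of vertices.

The theorem is Balas's, and what we contribute is the proof. Choosing a matching as close as possible to a given object is an old device. When the support has no cycles, our exchange is a familiar proof that the vertices covered by a matching are covered by some maximum matching (compare Edmonds and Fulkerson [4]). For a different purpose, Fürst and Rautenbach [5, proof of Theorem 5] choose a maximum matching that covers the most vertices of a given cycle. We count common edges instead, over the whole support.

Like [1], we start from the classical description of basic f-matchings. We include its standard proof.

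**Lemma 1** (Balinski [2]). *An f-matching $x$ is basic if and only if each component of its support is either a single edge of value $1$ or an odd cycle whose edges have value $\frac12$.*

*Proof.* Call a vertex *tight* if its constraint holds with equality. Then $x$ is basic exactly when the equations of the tight vertices, restricted to the edges of the support, have a unique solution. This is so when the components are as stated.

Conversely, let $x$ be basic, and let $K$ be a component of the support, with $p$ edges and $t$ tight vertices. Uniqueness gives $p\le t$. If a tight vertex has degree 1 in $K$, its edge has value 1, and $K$ is that edge. Otherwise the degree sum of $K$ gives $2p\ge 2t\ge 2p$. Hence every vertex of $K$ is tight and has degree 2, so $K$ is a cycle. The equations of a cycle have a unique solution only if the cycle is odd, and that solution is $\frac12$ on every edge. ‖

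For a basic f-matching $x$, let $\mathcal C(x)$ denote the set of odd cycles in its support.

## 2. Separable Odd Cycles and the Exchange

Following [1], a maximum matching $M$ *separates* an odd cycle if no edge of $M$ has exactly one end on the cycle. An odd cycle is *separable* if some maximum matching separates it. Let $\sigma$ be the largest number of disjoint odd cycles separated by a single maximum matching.

**Theorem 1** (Balas [1, Theorem 1 and Corollary 1.2]). *For every graph $G$,*

$$\nu_f=\nu+\tfrac12\sigma .$$

*In particular, some maximum f-matching is integer if and only if no odd cycle is separable.*

*Proof. Lower bound.* Take a maximum matching that separates $\sigma$ disjoint odd cycles. If one of these cycles has $2k+1$ vertices, at most $k$ edges of the matching meet it. Delete these edges and give value $\frac12$ to each edge of the cycle, gaining at least $\frac12$. Doing so for all the cycles gives an f-matching of value at least $\nu+\frac12\sigma$.

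*Upper bound.* Let $H$ be the support of any basic maximum f-matching $\hat x$. By Lemma 1, $2\nu_f=|V(H)|$. **Choose a maximum matching $M$ with as many edges in $H$ as possible.** We claim:

> (∗) If a component $K$ of $H$ contains a vertex exposed by $M$, then $K$ is an odd cycle separated by $M$, and it contains no other exposed vertex.

Number the vertices of $K$ consecutively as $v_0,v_1,\dots,v_\ell$, with $v_0$ exposed. Here $\ell=1$ if $K$ is an edge, and $\ell$ is even if $K$ is a cycle. Take the largest $j$, with $0\le 2j\le\ell$, such that

$$v_1v_2,\ v_3v_4,\ \dots,\ v_{2j-1}v_{2j}\in M. \tag{1}$$

If $2j=\ell$, then (∗) holds.

Suppose $2j<\ell$. Then no edge of $H$ at $v_{2j+1}$ belongs to $M$. Indeed, $v_{2j}$ is either exposed or matched to $v_{2j-1}$, and the edge $v_{2j+1}v_{2j+2}$, present when $K$ is a cycle, is excluded by the choice of $j$. Remove from $M$ the $j$ edges (1), together with the edge at $v_{2j+1}$ if there is one. Insert the $j+1$ edges

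$$v_0v_1,\ v_2v_3,\ \dots,\ v_{2j}v_{2j+1}.$$

The result is a matching at least as large as $M$, with one more edge in $H$. This contradicts the choice of $M$ and proves (∗).

Let $s$ be the number of cycles of $H$ separated by $M$. By (∗), $M$ exposes at most $s$ vertices of $H$. Therefore

$$2\nu_f=|V(H)|\le 2|M|+s\le 2\nu+\sigma. \tag{2}$$

This proves the formula. Finally, some maximum f-matching is integer exactly when $\nu_f=\nu$, that is, when $\sigma=0$. ‖

For an illustration, let $G$ be a triangle $abc$ with a path $cde$ attached. The support $H$ consists of the triangle and the edge $de$. The maximum matching $\{ab,cd\}$ exposes $e$ and does not separate the triangle. The exchange, with $v_0=e$ and $j=0$, turns it into $\{ab,de\}$, which does.

Since the two bounds agree, equality holds throughout (2). This gives the next two results, which contain Corollaries 2.2 and 1.1 of [1], respectively.

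**Corollary 1.1.** *Let $\hat x$ be a basic maximum f-matching with support $H$, and let $M$ be a maximum matching with the most edges in $H$. Then $M$ covers no vertex outside $H$ and separates exactly $\sigma$ cycles of $\mathcal C(\hat x)$. These cycles form the set $\mathcal C(\bar x)$ of a basic maximum f-matching $\bar x$.*

*Proof.* Equality in (2) forces $M$ to cover only vertices of $H$, and gives $s=\sigma$. Apply the construction in the lower bound to $M$ and these $\sigma$ cycles. The resulting $\bar x$ is maximum by Theorem 1 and basic by Lemma 1. ‖

For any f-matching $x$, let $\gamma(x)$ be the largest number of disjoint odd cycles all of whose edges satisfy $0<x_e<1$. If $x$ is basic, then $\gamma(x)=|\mathcal C(x)|$.

**Corollary 1.2.** *The minimum of $\gamma(x)$ over all maximum f-matchings is $\sigma$, and it is attained by a basic one.*

*Proof.* A maximum f-matching $x$ is a convex combination, with positive coefficients, of basic maximum f-matchings. Let $\hat x$ be one of them. Then $0<x_e<1$ whenever $\hat x_e=\frac12$, so $\gamma(x)\ge|\mathcal C(\hat x)|\ge\sigma$ by Corollary 1.1. The same corollary provides a basic $\bar x$ with $\gamma(\bar x)=\sigma$. ‖

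## 3. Rounding Maximum f-Matchings

Fix a basic maximum f-matching $\hat x$, and put $q=|\mathcal C(\hat x)|$. We use two operations from [1]. To *round* a cycle $C\in\mathcal C(\hat x)$ at a vertex $r$ is to replace its values by the incidence vector of the perfect matching of $C-r$. This lowers the total value by $\frac12$. To *complement* a path is to replace each value $\hat x_e$ on it by $1-\hat x_e$. A *rounding of $\hat x$* is a matching obtained by rounding all $q$ cycles.

**Remark 1.** By Theorem 1, every rounding of $\hat x$ has $\nu_f-\frac12q=\nu-\frac12(q-\sigma)$ edges. Hence $q-\sigma$ is even, and a rounding is a maximum matching if and only if $q=\sigma$.

Put $\alpha=\frac12(q-\sigma)$, and choose $M$ as in Corollary 1.1. Let $\mathcal D$ be the set of the $2\alpha$ cycles of $\mathcal C(\hat x)$ that $M$ does not separate. An *augmenting path* for a matching joins two exposed vertices and uses edges alternately outside and inside the matching.

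**Theorem 2.** *(a) Some rounding $M_0$ of $\hat x$ has $\alpha$ disjoint augmenting paths that join the cycles of $\mathcal D$ in pairs.*

*(b) If $\alpha>0$, two cycles of $\mathcal D$ are joined by a path $P$ whose values under $\hat x$ are $0,1,0,\dots,1,0$ (possibly a single $0$). Rounding these cycles at the ends of $P$ and complementing $P$ gives a basic maximum f-matching whose cycles are the other $q-2$. Thus $\alpha$ such steps, each applied to the current f-matching, leave exactly $\sigma$ cycles.*

*Proof.* By (∗) and Corollary 1.1, $M$ covers precisely the vertices of $H$, except for one vertex on each separated cycle.

(a) Obtain $M_0$ by rounding each separated cycle at its exposed vertex and each cycle of $\mathcal D$ at any vertex. Let $R$ be the set of the $2\alpha$ vertices chosen on the cycles of $\mathcal D$. Then $M$ covers exactly $R$ and the vertices covered by $M_0$. In the symmetric difference $M\triangle M_0$, the vertices of $R$ therefore have degree 1, and all others have degree 0 or 2. The path components of $M\triangle M_0$ are the required paths.

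(b) Let $F=\{e:\hat x_e=1\}$. In $M\triangle F$, the vertices of degree 1 are the vertices of the cycles of $\mathcal C(\hat x)$ that $M$ covers. All others have degree 0 or 2. A path component starting on a separated cycle is a single edge with both ends on that cycle. The other path components thus pair up all the vertices of the cycles in $\mathcal D$. Each cycle has an odd number of vertices, so some path component $P$ joins two different cycles of $\mathcal D$.

The edges of $P$ alternate between $M\setminus F$ and $F$, beginning and ending in $M\setminus F$. Its interior vertices are covered by $F$, so none of its edges belongs to a cycle of $\mathcal C(\hat x)$. Its values are therefore as stated. The two roundings lose 1 in total, and complementing gains 1. The resulting f-matching is maximum, and it is basic by Lemma 1. ‖

Part (b) is the form in which Koh and Sanità [7, Theorem 4] quote Balas's result. Theorem 2 of the 1979 report [1] asserts more: that there are $\alpha$ disjoint paths, all alternating between the values 0 and 1 of the original $\hat x$, which join $2\alpha$ distinct cycles in pairs. As printed there, this assertion fails.

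To see this, take disjoint triangles $T_0,T_1,T_2,T_3$. For $i=1,2,3$, join the $i$-th vertex of $T_0$ to a vertex of $T_i$. This graph has a perfect matching, so $\sigma=0$. Value $\frac12$ on the four triangles gives a basic maximum f-matching with $\alpha=2$. Its only integer-valued edges are the three disjoint joining edges, and each of them meets $T_0$. Hence no two such paths can join four distinct cycles. Parts (a) and (b) are two ways of repairing the statement. Balas's Theorem 1 is unaffected.
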